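# Offline Policy Evaluation under Global Confounding: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When a hidden variable stays fixed throughout an episode, a policy can be evaluated offline by clustering the logged trajectories and treating each cluster separately. Kausik, Lu, Tan, Makar, Wang and Tewari bounded the sample complexity of this scheme by importing a spectral clustering theorem and an analysis of marginalized importance sampling. We give a short, self-contained proof by running the scheme with two elementary subroutines. We cluster trajectories by the Euclidean distance between their raw frequency vectors. We then splice logged transitions into on-policy rollouts and average the returns. The analysis uses one martingale, one supermartingale and Chernoff bounds. It also removes the numbers of states and actions from the leading term.

## 1 Introduction

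Logged decisions often depend on information that was never recorded. A physician may know of a chronic condition that affects both the choice of treatment and its outcome. Such a variable is a *global confounder*, and ignoring it biases offline policy evaluation (OPE).

Kausik et al. [2022], which we call *the source*, study several kinds of confounding. We take its main theorem to be Theorem 7, the sample complexity guarantee for consistent OPE under global confounders. The only proof we know is the original one, which reduces the theorem to two substantial results (Table 1).

| | Original proof | This proof |
|---|---|---|
| Clustering | Subspace estimation, projected distance tests, model estimation and classification [Kausik, Tan and Tewari, 2023] | One martingale |
| Evaluation | Fictitious estimator, variance recursion and data splitting [Yin and Wang, 2020] | One supermartingale and Chernoff bounds |
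| Order of the $\epsilon^{-2}$ coefficient | $H^2\tau_a\tau_s SA\log(U/\delta)$ | $H^2\tau_a\tau_s\log(1/\delta)$ |

*Table 1: The two proofs. Notation is defined in Section 2.*

Two questions guide the simplification.

Q.1. *Can short trajectories be clustered without first reducing the dimension?*

Q.2. *Can evaluation within a cluster be reduced to averaging independent returns?*

**Paper Structure and Contributions.** Both answers are yes.

*Sample Complexity, Section 3:* We prove the source's guarantee for its meta-algorithm, with both subroutines replaced by simpler ones. Appendices A and B contain the entire proof.

*Complements, Appendices C–E:* These are not used in the proof. Appendix C shows that the constant hidden in the source's $\Omega(\cdot)$ cannot be absolute at all accuracies. Appendix D treats the source's own evaluation subroutine. Appendix E derives its three error bounds for memoryless confounders from one inequality.

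**Related Work.** Clustering time series by empirical frequencies is an established idea [Khaleghi et al., 2016]. For mixtures of Markov chains, Lee et al. [2025] apply spectral clustering to normalized transition counts and then refine by likelihood. Khalifa [2026] combines concentration with single linkage, as we do, but for an edit distance and under a different separation condition. Our concentration step is standard. It combines the inequality of Pinelis [1994] with blocks of one mixing time, as in Paulin [2015]. Kachaiev et al. [2026] give related bounds for Hilbert-valued functions of Markov chains.

Fonteneau et al. [2010] build artificial trajectories from logged transitions. The closest method to ours is the queue-based evaluator of Mandel et al. [2016]. Generating a Markov chain from independent tapes is classical [Billingsley, 1961], and Madhow et al. [2023] use it for OPE. The step we have not found in earlier work is to release logged transitions at a fixed rate per visit. This lets the Lundberg–Kingman bound for random walks control the number of failed rollouts, however rare an action may be.

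## 2 Setup and Assumptions

### 2.1 Background

There are $S$ states, $A$ actions and $U$ confounder values. The reward $r(s,a)\in[0,1]$ is known or logged. Confounder $u$ determines an unknown stationary kernel $\mathbb P_u(s'\mid s,a)$ and an unknown stationary behavior policy $\pi_b(a\mid s,u)$. We observe $n$ i.i.d. trajectories $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, without their confounders.

The evaluation policy $\pi_e(a\mid s)$ is known. Let $V_u$ be its expected $H$-step return from a state $s_0$ under $\mathbb P_u$. The goal is to estimate $V=\sum_uP(u)V_u$, where $P$ is the law of the confounder.

Given $u$, write $d^b_{h,u}$ for the law of $s_h$ in the data, and $d^e_{h,u}$ for its law under $\pi_e$ started at $s_0$. Unmarked norms are Euclidean.

### 2.2 Assumptions on Mixing, Separation and Coverage

These are Assumptions 2, 4, 5 and 6 of the source.

**Assumption 1 (Global Confounders).** Each trajectory draws one $u\sim P$ and keeps it. We write $p=\min_uP(u)>0$, so that $U\le1/p$.

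**Assumption 2 (Mixing).** For each $u$, the behavior chain on state-action pairs has a stationary law $d_u$. From any start, it is within total variation distance $1/4$ of $d_u$ after $t_{mix}\ge1$ steps.

It follows that the distance after $k$ steps is at most $2^{-\lfloor k/t_{mix}\rfloor}$ [Levin and Peres, 2017, Section 4.5].

**Assumption 3 (Model Separation).** There are $\alpha,\Delta>0$ such that any two confounders $u\ne v$ admit a pair $(s,a)$ with
$$d_u(s,a),\,d_v(s,a)\ge\alpha,\qquad \|\mathbb P_u(\cdot\mid s,a)-\mathbb P_v(\cdot\mid s,a)\|\ge\Delta .$$
Decreasing them if necessary, we take $\alpha,\Delta\le1$.

**Assumption 4 (Concentrability and Exploration).** For all $u,h,s,a$,
$$d^e_{h,u}(s)\le\tau_s\,d^b_{h,u}(s),\qquad \pi_e(a\mid s)\le\tau_a\,\pi_b(a\mid s,u),$$
and $d^b_{h,u}(s)\ge d_m>0$ whenever $d^e_{h,u}(s)>0$.

The source omits $u$ from the notation of this assumption, and its proof applies the assumption within each cluster. Necessarily $\tau_a,\tau_s\ge1\ge d_m$.

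## 3 OPE under Global Confounders

The source's meta-algorithm partitions the trajectories into clusters $C_1,\dots,C_U$, evaluates $\pi_e$ on each, and returns
$$\hat V=\sum_u\frac{|C_u|}{n}\,\hat V(C_u).$$
We now specify its two subroutines.

### 3.1 Clustering by Frequencies

Encode step $h$ of a trajectory by the unit vector
$$\phi_h=\tfrac1{\sqrt2}\big(e_{(s_h,a_h)},\,e_{(s_h,a_h,s_{h+1})}\big)\in\mathbb R^{SA}\oplus\mathbb R^{S^2A},$$
where $e$ denotes a standard basis vector.

> **Algorithm 1: Frequency Clustering**
>
> 1. Compute $\Phi=\frac1H\sum_{h=1}^H\phi_h$ for each trajectory.
> 2. Starting from singletons, merge the two closest clusters until $U$ remain. The distance between two clusters is the least distance between their vectors.

Averages of unit vectors concentrate at a rate that does not depend on the dimension, so no projection is needed.

### 3.2 Evaluation by Replay

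Set $b=\lceil2\tau_a\rceil\le3\tau_a$ and $\rho=1/(4b\tau_s)$.

> **Algorithm 2: Replay on a Cluster $C$**
>
> 1. For each state $s$, list the pairs $(a,s')$ from the logged transitions out of $s$, ordered by trajectory and then by time. Give $s$ an empty *pool*, shared by all rollouts.
> 2. For each trajectory in $C$, toss a coin with heads probability $\rho$. On heads, run an $H$-step *rollout* from $s_0$. A step at state $s$ goes as follows.
>    - Move the next $b$ pairs from the list of $s$ to its pool, or all remaining pairs if there are fewer.
>    - Draw $a\sim\pi_e(\cdot\mid s)$.
>    - Remove from the pool the oldest pair $(a,s')$ with this action, collect $r(s,a)$, and go to $s'$. If there is no such pair, the rollout *stalls* and ends.
> 3. Return $\hat V(C)=(\text{total reward collected})/(\rho|C|)$.

Replay takes the bounds $\tau_a,\tau_s$ as inputs. It neither uses nor estimates $\pi_b$. Each action enters a pool at least twice as fast, on average, as it is requested, which makes stalls rare.

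### 3.3 Sample Complexity

**Theorem 1 (Sample Complexity for OPE under Global Confounding).** *Suppose Assumptions 1–4 hold, $0<\delta\le1/2$ and $0<\epsilon\le H$. Put*
$$H_0=\frac{2^{21}\log(1/\delta)}{p\,\alpha^2\Delta^2},\qquad N_0=1,\qquad \kappa=\max\Big(1,\frac{U\epsilon}{H}\Big),$$
*and let*
$$n_1=U^2SN_0\log\frac1\delta,\qquad n_2=\frac{\log(U/\delta)}{\min(\epsilon^2/H^2,\,p^2)},$$
$$n_3=\frac{H^2\tau_a\tau_sSA\log(U/\delta)}{\epsilon^2},\qquad n_4=\frac{\tau_aH}{d_m}.$$
*If $H\ge H_0t_{mix}\log n$ and $n\ge576\max(n_1,n_2,\kappa n_3,n_4)$, then $|\hat V-V|<\epsilon$ with probability at least $1-\delta$.*

The source writes the sample size condition as $n\ge\Omega(\max(n_1,n_2,n_3,n_4))$. Its proof obtains a factor $2/p$ in front of the evaluation terms $n_3,n_4$ and absorbs it into the $\Omega$. Since $\kappa\le U\le1/p$, Theorem 1 gives that guarantee at every accuracy.

For $\epsilon\le H/U$ we have $\kappa=1$, so our constant is absolute. This range includes all $\epsilon\le1$, because $H\ge1/p\ge U$. No estimator can have an absolute constant at all accuracies (Appendix C).

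We deduce Theorem 1 from the following sharper statement.

**Theorem 2 (Explicit Conditions).** *Suppose Assumptions 1–4 hold, $0<\delta<1$ and $0<\epsilon\le H$. Let $L=\log(8/\delta)$. Then $|\hat V-V|<\epsilon$ with probability at least $1-\delta$, provided that*
$$H\ge\frac{2^{17}\,t_{mix}\log(8n/\delta)}{\alpha^2\Delta^2},\tag{1}$$
$$n\ge144\,\tau_a\tau_sL\,\max\Big(\frac{H^2}{\epsilon^2},\ \frac{USA\,H}{\epsilon}\Big),\tag{2}$$
$$n\ge\frac{36\,\tau_a\log(8USH/\delta)}{p\,d_m}.\tag{3}$$

## 4 Conclusion and Future Work

The sample complexity theorem for global confounders needs neither spectral methods nor a variance recursion. Frequency vectors identify the clusters, and replay turns each cluster into a Monte Carlo sample. It would be useful to find an equally short analysis of a replay rule that does not take $\tau_a$ and $\tau_s$ as inputs.

## A Proof of Exact Clustering

We use Azuma's inequality for vectors [Pinelis, 1994]. If a Euclidean martingale $M_0,\dots,M_k$ has increments of norm at most $c$, then
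$$\Pr(\|M_k-M_0\|\ge x)\le2e^{-x^2/(2kc^2)}.\tag{4}$$

We include its proof for completeness. Let $z$ be fixed and let $w$ be centered with $\|w\|\le c$. Then $\|z+w\|^2\le\|z\|^2+c^2+2\langle z,w\rangle$. The right side lies between $(\|z\|-c)^2$ and $(\|z\|+c)^2$, and its mean is their midpoint. Since $y\mapsto\cosh(\theta\sqrt y)$ is increasing and convex,
$$\mathbb E\cosh(\theta\|z+w\|)\le\cosh(\theta\|z\|)\cosh(\theta c).$$
Iterating gives $\mathbb E\cosh(\theta\|M_k-M_0\|)\le e^{k\theta^2c^2/2}$. Markov's inequality with $\theta=x/(kc^2)$ yields (4).

**Lemma 3 (Separation of Frequency Vectors).** *Under Assumptions 1–3 and (1), the following holds with probability at least $1-\delta/4$. The vectors $\Phi$ of any two trajectories are less than $\alpha\Delta/4$ apart if their confounders agree, and more than $\alpha\Delta/4$ apart otherwise.*

*Proof.* Let $\mu_u$ be the stationary mean of $\phi_h$ under $u$. For $u\ne v$, take $(s,a)$ from Assumption 3. Let $w,w'$ be its two stationary probabilities and $Q,Q'$ its two next-state laws. The quantities $w-w'$ and $wQ-w'Q'$ occupy disjoint coordinates of $\sqrt2(\mu_u-\mu_v)$. Hence
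$$\alpha\Delta\le w\|Q-Q'\|\le\|wQ-w'Q'\|+|w-w'|\le2\|\mu_u-\mu_v\|.$$
It therefore suffices to show that a trajectory with confounder $u$ has $\|\Phi-\mu_u\|\ge\alpha\Delta/8$ with probability at most $\delta/(4n)$.

Fix $u$ and write $t=t_{mix}$. Let $\mathcal F_j$ be generated by the first $j$ transitions. By mixing,
$$\sum_{h>j}\big\|\mathbb E[\phi_h-\mu_u\mid\mathcal F_j]\big\|\le\sum_{k\ge0}2\cdot2^{-\lfloor k/t\rfloor}=4t .$$
So the martingale $M_j=\mathbb E[H(\Phi-\mu_u)\mid\mathcal F_j]$ stays within $4t$ of $\sum_{h\le j}(\phi_h-\mu_u)$. In particular, $\|M_0\|\le4t$, and $M$ moves by at most $2t+8t=10t$ in $t$ or fewer steps.

Sample $M$ at times $0,t,2t,\dots$ and finally at $H$. There are at most $2H/t$ increments. Apply (4) with $c=10t$ and $x=H\alpha\Delta/16$. Since (1) gives $x\ge4t\ge\|M_0\|$, we obtain
$$\Pr\Big(\|\Phi-\mu_u\|\ge\frac{\alpha\Delta}8\Big)\le\Pr(\|M_H-M_0\|\ge x)\le2\exp\Big(-\frac{H\alpha^2\Delta^2}{102400\,t}\Big)\le\frac{\delta}{4n}.\qquad\blacksquare$$

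On this event, if every confounder occurs in the data, Algorithm 1 returns the true clusters. Indeed, while more than $U$ clusters remain, two of them share a confounder, and so the closest two do.

## B Proof of the Sample Complexity Bounds

We use Chernoff's bound in the following form. If $W$ is a sum of independent $[0,1]$-valued variables, $\mathbb EW\le\mu$ and $0<\gamma\le1$, then
$$\Pr(W-\mathbb EW\ge\gamma\mu)\le e^{-\gamma^2\mu/3},\qquad \Pr(W-\mathbb EW\le-\gamma\mu)\le e^{-\gamma^2\mu/3}.\tag{5}$$

### B.1 Proof of Theorem 2

Put $m=\rho n\ge n/(12\tau_a\tau_s)$ and $K=USA$. Then $\hat V$ is the total reward of all rollouts, divided by $m$.

**Tapes.** Draw the confounder, first state and coin of each trajectory. Independently, for each $(u,s)$, draw two independent infinite i.i.d. sequences:

- a *tape* of pairs $(a,s')$ with law $\pi_b(a\mid s,u)\,\mathbb P_u(s'\mid s,a)$;
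- actions with law $\pi_e(\cdot\mid s)$, for rollouts to use at successive visits to $s$.

Generate the logged trajectories one after another, at each step reading the next entry on the tape of the current $(u,s)$. The data then have the correct law. For the true clusters, each list in Algorithm 2 is an initial segment of a tape.

Define the *ideal replay* to be Algorithm 2 run on the true clusters, with the whole tapes in place of the lists. For the analysis, complete each stalled rollout to $H$ steps. Keep the action at which it stalled, and continue with fresh draws from $\mathbb P_u$ and $\pi_e$, leaving the tapes and pools untouched.

**Step 1: Completed rollouts are independent and on-policy.** Condition on the confounders and coins, but not on the logged trajectories. Uncover the action of a tape entry when it enters a pool, and uncover its next state only when it is removed. The choice of entry to remove depends only on what has been uncovered, and no entry is removed twice. Given the past, each next state therefore has law $\mathbb P_u(\cdot\mid s,a)$. Thus the completed rollouts are independent trajectories of $\pi_e$ under their respective confounders.

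Let $G_i\in[0,H]$ be the completed return for trajectory $i$, with $G_i=0$ if its coin is tails. Unconditionally, the $G_i$ are i.i.d. with mean $\rho V$. Put $\tilde V=\sum_iG_i/m$. Apply (5) to $\sum_iG_i/H$ with $\mu=m$ and $\gamma=\epsilon/(2H)$. By (2),
$$\Pr\big(|\tilde V-V|\ge\epsilon/2\big)\le2e^{-m\epsilon^2/(12H^2)}\le\delta/4 .$$

**Step 2: Few rollouts stall.** Fix $z=(u,s,a)$, and let $F_z$ count the stalls at $z$. At the $k$th visit to the pool of $(u,s)$, let $X_k$ indicate that $a$ is requested, and let $Y_k$ count the arriving pairs with action $a$. These variables are all independent. Since $b\ge2\tau_a$,
$$\mathbb E\,2^{X_k-Y_k}=\big(1+\pi_e(a\mid s)\big)\Big(1-\frac{\pi_b(a\mid s,u)}2\Big)^b\le e^{\pi_e(a\mid s)-b\,\pi_b(a\mid s,u)/2}\le1 .$$
So $Z_k=2^{\sum_{l\le k}(X_l-Y_l)}$ is a nonnegative supermartingale with $Z_0=1$.

At the $j$th stall at $z$, every pair with action $a$ that has arrived has been used, and exactly $j$ requests have gone unserved. At that moment $Z_k=2^j$. The maximal inequality for nonnegative supermartingales gives $\Pr(F_z\ge j)\le2^{-j}$, and hence $\mathbb E(F_z-j)_+\le2^{-j}$.

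Let $F=\sum_zF_z$ and $j=\lceil\log_2(4/\delta)\rceil$, so that $j+1\le2L$. By Markov's inequality,
$$\Pr(F\ge2KL)\le\Pr\Big(\sum_z(F_z-j)_+\ge K\Big)\le2^{-j}\le\delta/4 .$$

**Step 3: The ideal replay reads only logged entries.** Fix $(u,s,h)$. Let $N$ count the logged trajectories with confounder $u$ that are at $s$ at time $h$, and let $D$ count such completed rollouts. If $d^e_{h,u}(s)=0$, then $D=0$. Otherwise both counts are binomial, with
$$\lambda:=\mathbb EN\ge np\,d_m,\qquad \mathbb ED\le\rho\tau_s\lambda=\frac{\lambda}{4b}.$$
By (5) and (3),
$$\Pr(N\le\lambda/2)+\Pr(bD\ge\lambda/2)\le e^{-\lambda/12}+e^{-\lambda/(12b)}\le\frac{\delta}{4USH}.$$
With probability at least $1-\delta/4$, neither event occurs for any such $(u,s,h)$, and so $bD\le N$ throughout. Summing over $h$ shows that the ideal replay reads no further along any tape than the data did. Taking $(s,h)=(s_0,1)$ shows that every confounder occurs in the data.

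**Conclusion.** With probability at least $1-\delta$, the good events of Lemma 3 and Steps 1–3 all hold. Then Algorithm 1 returns the true clusters, and Algorithm 2 coincides with the ideal replay. Each stall loses at most $H$ in reward. By (2),
$$|\hat V-V|\le|\tilde V-V|+\frac{HF}{m}<\frac\epsilon2+\frac{2HKL}{m}\le\frac\epsilon2+\frac\epsilon6<\epsilon.\qquad\blacksquare$$

### B.2 Proof of Theorem 1

The conditions on $n_1$ and $n_4$ give $n\ge\max(2,US,H)$. For $n\ge2$ and $\delta\le1/2$ we have $\log(8n^2/\delta)\le9\log n\,\log(1/\delta)$. The condition on $H$ therefore gives
$$H\ge\frac{2^{17}\,t_{mix}\log(8n^2/\delta)}{p\,\alpha^2\Delta^2}.$$
This implies (1). It also implies $\log(8USH/\delta)/p\le H$, so (3) follows from $n\ge36n_4$. Finally, $L\le4\log(U/\delta)$, so the right side of (2) is at most $576\kappa n_3$. Theorem 2 applies. $\blacksquare$

## C The Necessity of a Factor Depending on the Confounders

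The following argument uses moment matching, as do the related lower bounds of Ma et al. [2022] and Zeng et al. [2024].

**Theorem 4 (No Absolute Constant at All Accuracies).** *In Theorem 1, replace $\kappa$ by $1$, $576$ by any constant, and $H_0,N_0$ by any polynomials in $1/\alpha$, $1/\Delta$, $1/p$ and $\log(1/\delta)$. The resulting statement fails at $\delta=1/4$ for every estimator, even one that is told the constants in Assumptions 1–4.*

*Proof.* **Environments.** The confounder is uniform on $\{1,\dots,U\}$. The states are $s_0,s_+,s_-$, with reward $1$ at $s_+$ and $0$ elsewhere. The actions are pairs $(i,j)\in\{1,\dots,B\}\times\{0,1\}$. Choose parameters $x_{u,i}\in[1/3,2/3]$.

- At $s_0$, both policies draw $i$ uniformly. Then $\pi_e$ takes $j=1$, while $\pi_b$ takes $j=1$ with probability $x_{u,i}$. The next state is $s_+$ with probability $j/(3x_{u,i})$, and is $s_-$ otherwise.
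- At $s_\pm$, actions with $j=0$ leave the state unchanged. Actions with $j=1$ lead to $s_+$ with probability $1/3+u/(3U)$, and to $s_-$ otherwise. Here $\pi_e$ plays $(1,0)$, and $\pi_b$ is uniform on $\{(1,0),(1,1)\}$.

The assumptions hold with $t_{mix}=3$, $\alpha=1/6$, $\Delta=1/(3U)$, $\tau_a=\tau_s=3$ and $d_m=1/3$. The value $V$ is $H-1$ times the average of $1/(3x_{u,i})$.

**Parameters.** Fix an integer $k\ge3$ such that $H_0$ and $U^2N_0$ are $O(U^{k-1})$. Let $B=H=U^k$, $n=\lceil U^{k+1/2}\rceil$ and $q=2k+2$.

A divided difference at $q+2$ points of $[1/3,2/3]$ annihilates polynomials of degree at most $q$, but not $1/x$. Its positive and negative parts, normalized, are two laws $\nu_0,\nu_1$ with the same first $q$ moments. Their means of $1/(3x)$ differ by some $4c>0$ that depends only on $k$.

Take $\epsilon=cH$. As $U\to\infty$, each of $n_1,\dots,n_4$ is $o(n)$, and $H_0t_{mix}\log n=o(H)$. So the hypotheses hold for large $U$.

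**Observational indistinguishability.** Draw all the $x_{u,i}$ independently from $\nu_0$, or all from $\nu_1$. Reveal each trajectory's confounder $u$ and first index $i$. Given $(u,i)$, the law of the trajectory is affine in $x_{u,i}$. The two priors therefore give the same conditional law of the data unless some $(u,i)$ occurs more than $q$ times. This has probability at most
$$UB\,\big(n/(UB)\big)^{q+1}=O(U^{-1/2}).$$

Under each prior, $V/H$ converges in probability to the corresponding mean of $1/(3x)$. An estimator with the stated guarantee would thus identify either prior with probability at least $3/4-o(1)$. This is impossible, since the two laws of the data are at total variation distance $o(1)$. $\blacksquare$

## D The Tabular-MIS Estimator

The source evaluates each cluster with the data-splitting tabular marginalized importance sampling (MIS) estimator of Yin and Wang [2020]. On each fold of the data, this is the value of $\pi_e$ under the empirical kernels $\hat{\mathbb P}_h$, estimated separately for each $h$. A path ends, with no further reward, when it meets a pair $(s,a)$ unseen at that step.

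This estimator cannot satisfy Theorem 1 at every accuracy, even for $U=1$. Take one state, $r\equiv1$ and $n=CH$. Let $\pi_b=\pi_e$ give probability $1/n$ to each of $H$ actions, and the remaining probability to one more action. Independently at each step, the expected unseen mass is at least $(H/n)(1-1/n)^n\ge1/(4C)$. So the estimate has mean at most $4C$, whereas $V=H$. Yet for a large constant $C$ and all large $H$, the hypotheses hold with $\epsilon=H/2$ and $\delta=1/4$.

Replay does give a short proof of the following bound. Write $\tau=\tau_a\tau_s$ and $L=\log(8/\delta)$.

**Theorem 5 (Error of Tabular MIS).** *Under Assumptions 1 and 4, split each true cluster into $J$ folds by trajectory index. Let $\hat V^{MIS}$ be the size-weighted average of the estimates from all folds. With probability at least $1-\delta$,*
$$|\hat V^{MIS}-V|=O\bigg(H\sqrt{\frac{\tau L}{n}}+\frac{H^2\tau\,JUSA\,L}{n}\bigg).$$

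For bounded $J$ and $\epsilon\le1$, a sample of order $Un_3\le n_3/p$ thus suffices after any exact clustering.

*Proof.* Now let $\rho=1/(2\tau)$ and $m=\rho n$. Each trajectory starts a rollout in its own fold with probability $\rho$. Advance the data and all rollouts together. At step $h$, after actions are drawn, suppose a fold has $D$ rollouts and $N$ logged trajectories at $(s,a)$. Choose a uniformly random matching of size $\min(D,N)$ between them. A matched rollout copies its partner's next state, and an unmatched rollout draws a fresh one from $\mathbb P_u$.

As in Step 1, the rollouts are independent and on-policy. Let $\tilde V$ be their total return divided by $m$. The moment form of Bernstein's inequality gives, for $q\ge2$,
$$\|\tilde V-V\|_{L^q}=O\big(H\sqrt{q/m}+Hq/m\big).$$

Given the confounders, $D$ and $N$ are binomial with $\mathbb ED\le\mathbb EN/2$. By Cauchy–Schwarz,
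$$\mathbb E\,2^{(D-N)/2}\le\big(\mathbb E2^D\,\mathbb E2^{-N}\big)^{1/2}\le e^{(\mathbb ED-\mathbb EN/2)/2}\le1 .$$
Hence $\|(D-N)_+\|_{L^q}=O(q)$. If $F$ counts the rollouts that are ever unmatched, summing gives $\|F\|_{L^q}=O(qHJUSA)$.

Now condition on the labeled data $\mathcal D$ and the coins. Given the past, a rollout at $(s,a)$ is matched and moves to $s'$ with probability at most $\hat{\mathbb P}_h(s'\mid s,a)$. Its path law, restricted to the event that it is always matched, is therefore dominated by the path law of the empirical model. So its mean return differs from its fold's estimate by at most $H$ times the probability that it is ever unmatched. Summing over rollouts and averaging over the coins gives
$$|\hat V^{MIS}-V|\le\mathbb E\big[\,|\tilde V-V|+HF/m\ \big|\ \mathcal D\,\big].$$
Conditional expectation contracts $L^q$. Take $q=L$ and use $\Pr(|X|>e\|X\|_{L^q})\le e^{-q}$. $\blacksquare$

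## E Error Bounds for Memoryless Confounders

The other upper bounds in the source's summary table are its Theorems 2–4. They concern confounders that are redrawn at every step, and they follow from the overlap form of the simulation lemma [Kearns and Singh, 2002; Lobel and Parr, 2024].

In this setting the true kernel $\mathbb P_h(\cdot\mid s,a)$ averages $\mathbb P_h(\cdot\mid s,a,u)$ over $u\sim P_h(\cdot\mid s)$. The observed kernel $\mathbb P^{\pi_b}_h$ is the same average with the extra weight $\pi_{b,h}(a\mid s,u)/\pi_{b,h}(a\mid s)$. The sensitivity assumption confines the reciprocal of this weight to an interval $[\alpha_h(s,a),\beta_h(s,a)]\subseteq[1/\Gamma,\Gamma]$ that contains $1$. So both $\mathbb P_h$ and $\mathbb P^{\pi_b}_h$ belong to
$$\mathcal G_h=\{\text{kernels }Q:\ \alpha_h\mathbb P_h^{\pi_b}\le Q\le\beta_h\mathbb P_h^{\pi_b}\text{ entrywise}\}.$$

With infinite data, each of the source's three methods returns the value of $\pi_e$ under some sequence $Q_h\in\mathcal G_h$.

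- Fitted Q-evaluation (FQE) uses $Q_h=\mathbb P^{\pi_b}_h$.
- Confounded FQE (CFQE) minimizes each Bellman backup. By backward induction, it minimizes the value over all such sequences.
- The model-based method assumes stationary dynamics and minimizes over constant sequences.

**Theorem 6 (Errors of the Three Methods).** *If $\Gamma=1+\eta$, each method has error at most $\eta H(H-1)$. CFQE gives a lower bound on the true value. For stationary dynamics, the model-based value lies between the CFQE value and the true value.*

*Proof.* The orderings hold because the feasible sets are nested and contain the true kernels. Every $Q_h\in\mathcal G_h$ satisfies $Q_h\ge\Gamma^{-2}\mathbb P_h$. Under $\pi_e$, the two laws of the path up to $(s_h,a_h)$ therefore share mass at least $\Gamma^{-2(h-1)}\ge1-2\eta(h-1)$. The expected rewards at step $h$ differ by at most $2\eta(h-1)$. Summing over $h$ gives the bound. $\blacksquare$
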